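\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Too--Lin Identities and Unbiased Estimation of Optimal Transport Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest Too--Lin characterization writes the squared Wasserstein distance to the uniform law through moments of order statistics, so this distance has an unbiased estimator. We ask which other optimal transport costs to a fixed law have an estimator, of any fixed sample size, that is unbiased under every distribution. Throughout, the spaces are compact metric spaces and the cost function is continuous. On a connected sample space, such a cost function is shown to depend on the observation, apart from an additive term, through a single continuous angle. For continuously differentiable cost functions all solutions are found, and they are built from single order statistics of one real coordinate. Exponentially small bias already forces the reduction to one coordinate. As a consequence, no identity of this kind characterizes the uniform law on a cube of dimension at least two. For a fully supported law on a nontrivial compact geodesic space and $p\ge1$, the cost $W_p^p$ has an unbiased estimator in exactly two cases: a segment with even $p$ and a polynomial quantile function, and a circle with $p=2$ and the uniform law. A nonsmooth example of a new type is also constructed.
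\end{abstract}

{\small keywords: moments of order statistics, $U$-statistics, Wasserstein distance, unbiased estimation, testing uniformity.

MSC(2020): 62G30, 62G05, 62E10, 49Q22}

\section{Introduction}

Optimal transport costs are a common measure of the discrepancy between an unknown distribution and a hypothesized one; see e.g.\ \cite{delbarrio} for goodness-of-fit tests. Their plug-in estimators are biased upwards, and methods for reducing the bias can be found in \cite{papp}.

In one case the bias can be removed altogether. Too and Lin \cite{toolin} characterized the uniform law by identities in two moments of order statistics, and Milo\v sevi\'c \cite{milosevic} studied tests based on the corresponding $U$-statistics. The first of her statistics is an unbiased estimator of the squared Wasserstein distance to the uniform law. A second case follows from the formula in \cite{bonet} for the uniform law on a circle, which gives the functional behind Watson's test \cite{watson}. It is natural to look for more, and in particular for a multivariate Too--Lin identity, allowing the cost function to be designed for the purpose.

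It is classical that a functional with an unbiased estimator is polynomial along mixtures (see \cite{halmos}, \cite{bickel}). In \cite{binkowski} mixtures of two laws were used to rule out unbiased two-sample estimators of integral probability metrics, among them $W_1$. Within the Gaussian family, an unbiased estimator of $W_2^2$ was recently given in \cite{fid}. For a fixed reference law, testing on two-point distributions does not decide the matter. For example, all projections of the uniform law on the sphere in $\R^3$ are uniform, so its squared Wasserstein distance to a two-point law is quadratic in the weights.

A related question appears in discrete choice theory, where a transport cost, as a function of the weights, is called a generalized entropy \cite{galichon}. Whether a prescribed function can arise in this way has been studied for particular families: the quadratic case, or linear demand, in \cite{jaffe} and \cite{armstrong}, and Tsallis entropies in \cite{kim} and \cite{entmax}. We know of no earlier result that covers all polynomials, or that describes the possible sample spaces.

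Here we treat all degrees and all continuous cost functions on compact metric spaces. The main tool is a lemma which says that, if an unbiased estimator exists, the dual price of a new atom depends on the prices of at most two old ones. From it we deduce that a connected sample space collapses to a point, an arc or a circle (Theorem \ref{circle}). If the cost function has a nontrivial derivative at just one point, uniformly in its second argument, we obtain the complete list of solutions (Theorem \ref{smooth}). Without differentiability we do not give a complete list, and Theorem \ref{exotic} shows that it would contain more than the Too--Lin and Watson types.

Section \ref{sec:char} recalls the characterization and defines estimability. Section \ref{sec:structure} begins with a short account of transport from a discrete law and contains the two structure theorems. In Section \ref{sec:appl} we apply them to multivariate uniformity and to Wasserstein distances, and construct the nonsmooth example.

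\section{Characterization and Transport Costs}\label{sec:char}

Let $X_{(k),m}$ be the $k$th order statistic of $m$ independent observations from a law $\mu$ on $\R$. The starting point is the following result of \cite{toolin}.

\begin{theorem}
If $EX^2_{(k),m}<\infty$, then
\[
J_{k,m}(\mu)=EX^2_{(k),m}-\frac{2k}{m+1}EX_{(k+1),m+1}+\frac{k(k+1)}{(m+1)(m+2)}
\]
vanishes exactly when $\mu$ is uniform on $[0,1]$.
\end{theorem}

Indeed, $J_{k,m}(\mu)=\int_0^1(Q_\mu(u)-u)^2b_{k,m}(u)du$, where $Q_\mu$ is the quantile function and $b_{k,m}$ is the density of the $k$th of $m$ uniform order statistics. Note that $b_{1,m},\dots,b_{m,m}$ form a basis of the polynomials of degree less than $m$.

From now on $\X$ and $\Y$ are compact metric spaces, $c$ is a continuous real function on $\X\times\Y$, and $\nu$ is a law on $\Y$. We replace $\Y$ by the support of $\nu$. The transport cost of a law $\mu$ on $\X$ is
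\[
T(\mu)=\min\{Ec(X,Y):\ X\sim\mu,\ Y\sim\nu\}.
\]
It is convex and weakly continuous. When $c$ is the $p$th power of a metric, it is denoted by $W_p^p(\mu,\nu)$.

If $\X,\Y\subset\R$ and $c(x',y)-c(x,y)$ is nonincreasing in $y$ whenever $x<x'$, then the quantile coupling is optimal (see \cite{cambanis}). Thus $J_{1,1}=W_2^2(\cdot,\nu)$ for uniform $\nu$. More generally, for small $\varepsilon>0$ the functional $J_{1,1}+\varepsilon J_{k,m}$ on $[0,1]$ is the transport cost for $c(x,y)=(x-y)^2(1+\varepsilon b_{k,m}(y))$.

For the uniform law $\nu$ on the circle $\R/\mathbb Z$, identified with $[0,1)$, the first equality below is \cite[Proposition 1]{bonet} and the second follows by expanding the square:
\begin{equation}\label{watson}
\begin{aligned}
W_2^2(\mu,\nu)&=\int_0^1\Big(Q_\mu(u)-u-EX+\frac12\Big)^2du\\
&=\frac12E\Big((X_1-X_2)^2-|X_1-X_2|+\frac16\Big).
\end{aligned}
\end{equation}

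We call $T$ \emph{estimable from $n$ observations} if some statistic satisfies $E_\mu\Phi(X_1,\dots,X_n)=T(\mu)$ for every law $\mu$ on $\X$. We call $T$ \emph{nearly estimable} if for every set $A\subset\X$ of at most five points there are statistics $\Phi_n$ and constants $L,\varepsilon>0$ such that
\[
|E_\mu\Phi_n(X_1,\dots,X_n)-T(\mu)|\le Le^{-\varepsilon n}\quad\text{for all $n$ and all $\mu\in\Delta_A$.}
\]
Here $\Delta_A$ is the closed simplex of laws $\mu=(\mu_i)_{i\in A}$ on $A$. An estimable cost is nearly estimable.

\begin{lemma}\label{analytic}
Let $|A|\le5$. If $T$ is estimable from $n$ observations, it is a polynomial of degree at most $n$ on $\Delta_A$. If $T$ is nearly estimable, it extends analytically to a neighbourhood of $\Delta_A$ in its affine hull.
\end{lemma}

\pf The expectation $R_n(\mu)$ of a statistic of $n$ observations is a polynomial of degree at most $n$, which gives the first claim. In the second case $|R_{n+1}-R_n|\le2Le^{-\varepsilon n}$ on $\Delta_A$. Every point of $\Delta_A$ lies in a full-dimensional parallelepiped contained in $\Delta_A$. By Bernstein's inequality, a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $r^n$ inside the ellipse with foci $\pm1$ and sum of semi-axes $r>1$. Apply this in each coordinate of the parallelepiped, with $r$ close to $1$. Then $\sum(R_{n+1}-R_n)$ converges uniformly on a complex neighbourhood of the point. \epf

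All our necessary conditions use only the conclusion of this lemma. They therefore also hold if exact unbiasedness is required only for laws with bounded densities with respect to a fixed law of full support. To see this, replace the atoms by such laws, let these shrink to points, and use the continuity of $T$.

\section{Structure of Estimable Costs}\label{sec:structure}

We first set up the standard description of transport from a discrete law by prices and cells (see e.g.\ \cite{aurenhammer}, \cite{galichon}). Put
\[
\alpha(x)=\int c(x,y)\nu(dy),\qquad f_x(y)=\alpha(x)-c(x,y).
\]
Let $\Z$ be the compact metric space obtained from $\X$ by identifying points with equal $f_x$, with the distance $\|f_x-f_{x'}\|_\infty$. Each $f_x$ has mean zero, so $f_a-f_b$ is not constant for distinct $a,b\in\Z$. Denote its quantile function under $\nu$ by $q_{ab}$.

For a finite set $A\subset\Z$ and $\mu\in\Delta_A$, let $H(\mu)$ be the maximum of $Ef_X(Y)$ over couplings of $\mu$ and $\nu$. The function $H$ is concave, and $T=E\alpha(X)-H$ once representatives in $\X$ are chosen. For a vector of prices $v\in\R^A$ define the open cells
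\[
C_i(v)=\{y:\ f_i(y)-v_i>f_j(y)-v_j\text{ for all }j\in A\setminus\{i\}\},
\]
and put $P_i(v)=\nu(C_i(v))$. A cell has positive mass exactly when it is nonempty. Let $\Omega_A$ be the open set of prices for which all cells are nonempty.

For a finite set $B\subset\Z$ and $x\in\Z$, define the \emph{entry price}
\begin{equation}\label{entry}
g_x^B(v)=\max_{y\in\Y}\Big(f_x(y)-\max_{i\in B}\big(f_i(y)-v_i\big)\Big),
\end{equation}
where any coordinates of $v$ outside $B$ are ignored. If $x\notin B$, the cell of $x$ in $B\cup\{x\}$ is nonempty exactly when $v_x<g_x^B(v)$. The function $g_x^B$ is nondecreasing in $v$ and commutes with adding a constant to all prices, so it is Lipschitz. It is continuous in $x$, and it does not increase when $B$ is enlarged.

If $T$ is nearly estimable and $|A|\le5$, the gradient $V(\mu)\in\R^A$ of $H$ is defined up to an additive constant and is analytic on the closed simplex. On a face $\Delta_B$, its coordinates in $B$ form the gradient of the restriction of $H$.

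\begin{lemma}\label{basic}
Let $T$ be nearly estimable, and let $A\subset\Z$ with $2\le|A|\le5$.
\begin{itemize}
\item[(a)] For $a\ne b$ the function $q_{ab}$ is analytic and strictly increasing on $[0,1]$. So $f_a-f_b$ has no atoms and its range is an interval. At $t\delta_a+(1-t)\delta_b$ we have $V_a-V_b=q_{ab}(1-t)$. If $T$ is estimable from $n$ observations, $q_{ab}$ is a polynomial of degree less than $n$.
\item[(b)] $P$ is continuous and $P(V(\mu))=\mu$ on $\Delta_A$. Modulo constants, $V$ maps the interior of $\Delta_A$ bijectively onto $\Omega_A$. Hence it maps $\Delta_A$ into $\overline\Omega_A$.
\item[(c)] If $\mu_x=0$, then $V_x(\mu)=g_x^{A\setminus\{x\}}(V(\mu))$.
\end{itemize}
\end{lemma}

\pf We have $H(t\delta_a+(1-t)\delta_b)=\int_{1-t}^1q_{ab}(u)du$. Since $q_{ab}$ is monotone and not constant, (a) follows from Lemma \ref{analytic}.

By (a), ties between cells have mass zero, so $P$ is continuous. Also
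\[
H(\mu)-\sum_i\mu_iv_i\le\int\max_i(f_i-v_i)d\nu,
\]
with equality exactly when $\mu=P(v)$. For $v=V(\mu)$, the point $\mu$ is stationary for the concave left side, so $\mu=P(v)$. Conversely, if $v\in\Omega_A$, the maximizer $P(v)$ is interior and so $V(P(v))=v$. This proves (b).

If $\mu_x=0$, the cell of $x$ at the prices $V(\mu)$ is empty, so $V_x\ge g_x^{A\setminus\{x\}}(V)$. In the interior of $\Delta_A$ the opposite inequality holds, and (c) follows by continuity. \epf

\subsection{The two-neighbour lemma}

The idea of the next lemma is as follows. A new cell gains mass at least linearly as its price falls. If it were born where three old cells meet, then moving the meeting point through a two-dimensional region would produce infinite total mass.

\begin{lemma}\label{two}
Let $T$ be nearly estimable, $B\subset\Z$, $2\le|B|\le4$ and $x\in\Z\setminus B$. There is a set $\N=\N(x,B)\subset B$ of one or two points with the following properties.
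\begin{itemize}
\item[(i)] $g_x^B=g_x^{\N}$ on $\overline\Omega_B$.
\item[(ii)] If $v\le v'$ belong to $\overline\Omega_B$ and $v_j<v_j'$ for some $j\in\N$, then $g_x^B(v)<g_x^B(v')$.
\item[(iii)] If $v\in\Omega_B$, $j\in\N$ and $y$ attains the maximum in \eqref{entry}, then $f_j(y)-v_j=\max_{i\in B}(f_i(y)-v_i)$.
\end{itemize}
\end{lemma}

\pf Write $g=g_x^B$.

\emph{Step 1: there is no open subset of $\Omega_B$ on which $g$ is smooth and has three positive partial derivatives.} Suppose that $\partial_ig\ge\eta$, where $0<\eta\le1$, on a neighbourhood of a closed ball $K\subset\Omega_B$, for three indices that we call $1,2,3$. For $v\in K$ and $\delta>0$, let $C(v,\delta)$ be the cell of $x$ in $B\cup\{x\}$ at the prices $(v,g(v)-\delta)$. We claim that for some $L$ and all small $\delta$,
\begin{equation}\label{mass}
\nu(C(v,\delta))\ge\delta/L,\qquad v\in K.
\end{equation}
Let $\mu=(P(v),0)$ and $\mu'=P(v,g(v)-\delta)$. The old cells can only shrink, so $\|\mu-\mu'\|_1=2\nu(C(v,\delta))>0$. If $\mu'$ is not interior, then $\nu(C(v,\delta))\ge\min_iP_i(v)$, which is bounded away from zero on $K$. If $\mu'$ is interior, Lemma \ref{basic} gives $V(\mu)=(v,g(v))$ and $V(\mu')=(v,g(v)-\delta)$. Then \eqref{mass} follows because $V$ is Lipschitz on the closed simplex.

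Next we locate the cell. For $y\in C(v,\delta)$ put $z_i=f_i(y)-f_x(y)+g(v)$, $i\in B$. Then $z_i<v_i+\delta$ for all $i$, and using this $y$ in \eqref{entry} gives $g(z)\ge g(v)$. If $z_i\le v_i-\delta/\eta$ for some $i\in\{1,2,3\}$, then for small $\delta$
\[
g(z)\le\delta+g\big(v-(\delta+\delta/\eta)e_i\big)\le g(v)-\eta\delta,
\]
where $e_i$ is the coordinate vector. This is impossible, so $|z_i-v_i|\le\delta/\eta$ for $i=1,2,3$. Hence on $C(v,\delta)$ the pair $(f_1-f_3,f_2-f_3)$ is within $2\delta/\eta$ of $(v_1-v_3,v_2-v_3)$ in each coordinate.

We can therefore choose at least a constant times $\delta^{-2}$ points $v\in K$ whose sets $C(v,\delta)$ are disjoint. For small $\delta$ this contradicts \eqref{mass}.

\emph{Step 2: the same two prices serve everywhere.} Let $D(\mu)$ be the Jacobian of $V$ on $\Delta_B$, with prices taken modulo constants. By Sard's theorem the image of $\{D=0\}$ is a null set, and in particular $D\not\equiv0$. At an interior point with $D(\mu)\ne0$, Lemma \ref{basic}(c) and the inverse function theorem show that $g$ is analytic near $V(\mu)$. By Cramer's rule,
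\[
\partial_ig(V(\mu))=D_i(\mu)/D(\mu)
\]
with functions $D_i$ analytic on $\Delta_B$. These derivatives are nonnegative. A product of nonzero analytic functions is nonzero, so by Step 1 at most two of the $D_i$ are not identically zero. Thus there are distinct $a,b\in B$ such that $\partial_jg=0$ almost everywhere on $\Omega_B$ for all $j\ne a,b$.

The set $\Omega_B$ is closed under the coordinatewise maximum $\vee$, since $C_i(v\vee v')\supset C_i(v)$ when $v_i\ge v_i'$. So any $v,v'\in\Omega_B$ are joined within $\Omega_B$ by the polygonal paths $v\vee(v'-t)$ and $v'\vee(v-t)$, $t\ge0$. If $v$ and $v'$ agree in the coordinates $a$ and $b$, these coordinates are constant along the paths, and so is the Lipschitz function $g$. It follows that
\[
g(v)=v_b+\gamma(v_a-v_b),\qquad v\in\Omega_B,
\]
for a function $\gamma$ on an open interval $I$. Both $\gamma(s)$ and $s-\gamma(s)$ are nondecreasing, because $g$ is. Hence $\gamma$ extends continuously to $\overline I$, and the formula holds on $\overline\Omega_B$.

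\emph{Step 3: conclusion.} Let $\mu$ run along the edge from $\delta_a$ to $\delta_b$. Then $s=V_a-V_b$ runs strictly monotonically through the range of $f_a-f_b$, which contains $\overline I$. By Lemma \ref{basic}(c), $g(V)=V_x=g_x^{\{a,b\}}(V)$ on this edge. Therefore $g=g_x^{\{a,b\}}$ on $\overline\Omega_B$.

Along the edge, $\gamma(s)=V_x-V_b$ and $s-\gamma(s)=V_a-V_x$ are analytic in $\mu$. So each of them is either constant or strictly increasing in $s$. If both are strictly increasing, (i) and (ii) hold with $\N=\{a,b\}$. If $\gamma$ is constant, Lemma \ref{basic}(c) at $\delta_b$ shows that its value is $\max(f_x-f_b)$, and we take $\N=\{b\}$. If $s-\gamma(s)$ is constant, we likewise take $\N=\{a\}$.

If (iii) failed at $y$, a small decrease of $v_j$ would not change the expression in \eqref{entry} at $y$. It would then not decrease $g$, contrary to (ii). \epf

\subsection{Continuous costs}

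We shall use one result from topology \cite[Theorem 9.24]{nadler}: if a compact connected metric space with more than one point is disconnected by the removal of any $n$ points, for some fixed $n$, then it is homeomorphic to a finite graph.

\begin{theorem}\label{circle}
Let $\X$ be connected and let $T$ be nearly estimable. Then $\Z$ is a point, an arc or a simple closed curve. In particular, there are a continuous map $\theta:\X\to\R/\mathbb Z$ and a continuous function $\tilde c$ on $\theta(\X)\times\Y$ such that
\[
c(x,y)=\alpha(x)+\tilde c(\theta(x),y).
\]
\end{theorem}

\pf Suppose that $\Z$ is not a point, and fix a set $B\subset\Z$ of three points. For $j\in B$ let
\[
\Sigma_j=\{x\in\Z:\ g_x^B=g_x^{B\setminus\{j\}}\text{ on }\Omega_B\}.
\]
This set is closed. It does not contain $j$, because $g_j^B(v)\le v_j<g_j^{B\setminus\{j\}}(v)$ on $\Omega_B$. By Lemma \ref{two}, a point $x\notin B$ belongs to $\Sigma_j$ exactly when $j\notin\N(x,B)$. Hence the three sets $\Sigma_j$ cover $\Z\setminus B$.

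We show that $\Sigma_j\setminus B$ is open. Let $x$ belong to it, and choose $(w,w_0)\in\Omega_{B\cup\{x\}}$. Let $x'\ne x$ be sufficiently close to $x$, and put $B'=B\cup\{x'\}$. Then $x'\notin B$, the vector $(w,w_0)$ belongs to $\Omega_{B'}$, and
\[
g_x^{B'}(w,w_0)\le w_0+\|f_x-f_{x'}\|_\infty<g_x^B(w).
\]
By Lemma \ref{two}(i), the set $\N(x,B')$ cannot lie in $B$. So $x'\in\N(x,B')$.

For $v\in\Omega_B$, the vector $\hat v=(v,g_{x'}^B(v))$ lies in $\overline\Omega_{B'}$ by Lemma \ref{basic}. At these prices the point $x'$ does not change the inner maximum in \eqref{entry}, so
\[
g_x^B(v)=g_x^{B'}\big(v,g_{x'}^B(v)\big).
\]
Suppose that $j\in\N(x',B)$. By Lemma \ref{two}(ii), used twice, a small increase of $v_j$ strictly increases $g_{x'}^B(v)$ and hence $g_x^B(v)$. This contradicts $x\in\Sigma_j$. Therefore $x'\in\Sigma_j$.

Each $\Sigma_j\setminus B$ is thus open and closed in $\Z\setminus B$. A connected subset of $\Z\setminus B$ is contained in one $\Sigma_j$, so \emph{its closure does not contain all three points of $B$}.

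Since $\Z\setminus B$ is dense in $\Z$, it is disconnected. As $B$ was arbitrary, $\Z$ is a finite graph. If three edges met at a vertex, we could take three short arcs starting there and let $B$ consist of their far ends. Their union without $B$ would be a connected set whose closure contains $B$. So $\Z$ is an arc or a simple closed curve, and we obtain $\theta$ by embedding it in $\R/\mathbb Z$. \epf

\subsection{Differentiable costs}

We now drop connectedness and impose the following condition.
\begin{itemize}
\item[(D)] There are points $x_t\in\X$, $0\le t\le1$, such that $(c(x_t,\cdot)-c(x_0,\cdot))/t$ converges uniformly on $\Y$, as $t\downarrow0$, to a nonconstant function.
\end{itemize}
If $\X$ is a convex body or a compact connected smooth manifold and $\nabla_xc$ is continuous on $\X\times\Y$, then (D) fails only when $c(x,y)=\alpha(x)+\beta(y)$. In that case $T$ is affine and one observation suffices.

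\begin{theorem}\label{smooth}
Assume (D). Then $T$ is estimable from $n$ observations if and only if
\begin{equation}\label{form}
c(x,y)=\alpha(x)+\beta(y)+\tilde c(\theta(x),U(y)),
\end{equation}
where all five functions are real and continuous, and
\begin{itemize}
\item $U$ is uniformly distributed on $[0,1]$ under $\nu$;
\item $\tilde c(s',u)-\tilde c(s,u)$ is nonincreasing in $u$ whenever $s<s'$;
\item $\tilde c(s,u)=\sum_{j=1}^nh_j(s)b_{j,n}(u)$ for some functions $h_j$ on $\theta(\X)$.
\end{itemize}
In that case, with $\theta_{(j),n}$ the order statistics of $\theta(X_1),\dots,\theta(X_n)$,
\begin{equation}\label{identity}
T(\mu)=\int\beta\,d\nu+E\alpha(X)+\sum_{j=1}^nEh_j(\theta_{(j),n}).
\end{equation}
If $T$ is only nearly estimable, \eqref{form} still holds with the first two properties and with $\tilde c(s,\cdot)$ analytic on $[0,1]$.
\end{theorem}

\pf Suppose that $c$ has the stated form. Every coupling of $\theta(X)$ and $U(Y)$ lifts to a coupling of $X$ and $Y$, and the quantile coupling is optimal for $\tilde c$. This gives \eqref{identity}, and hence estimability. For the converse, let $T$ be nearly estimable.

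\emph{Step 1: four nearly collinear points.} By (D), $(f_{x_t}-f_{x_0})/t$ converges uniformly to a nonconstant function $\xi$. Its range is an interval, by Lemma \ref{basic}(a). Choose $\min\xi<s_1<s_2<s_3<\max\xi$ and $\eta>0$ so that these five numbers are more than $4\eta$ apart. Fix a small $\ell>0$ and denote $x_\ell,x_{2\ell},x_{3\ell},x_{4\ell}$ by $1,2,3,4$. They form a set $B$ of four distinct points of $\Z$, and
\[
\|(f_{i+1}-f_i)/\ell-\xi\|_\infty<\eta,\qquad i=1,2,3.
\]
Consider prices with $|(v_{i+1}-v_i)/\ell-s_i|<\eta$, and put $u_i=f_i-v_i$. Then $u_{i+1}>u_i$ where $\xi\ge s_i+2\eta$, and $u_{i+1}<u_i$ where $\xi\le s_i-2\eta$. In particular $v\in\Omega_B$. The compact set $\Lambda=\{\xi\le s_1+2\eta\}$ contains $\{u_1>u_2\}$, and on it $u_2>u_3>u_4$. So the cell of $1$ is exactly $\{u_1>u_2\}$. Symmetrically, the cell of $4$ is $\{u_4>u_3\}$.

\emph{Step 2: a fifth point.} Let $x\notin B$, and suppose that $\N(x,B)$ contains $3$ or $4$. Fix $v$ as in Step 1. By Lemma \ref{two}(iii), the maximum in \eqref{entry} is not attained on $\Lambda$. So for $v_x$ slightly below $g_x^B(v)$ we have $f_x-v_x<\max_iu_i$ on $\Lambda$. Also $(v,v_x)\in\Omega_{B\cup\{x\}}$, by the continuity of $P$. For all prices near this vector, the cell of $1$ in $B\cup\{x\}$ is still $\{u_1>u_2\}$. Hence
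\[
V_2(\mu)-V_1(\mu)=q_{21}(\mu_1)
\]
on an open subset of $\Delta_{B\cup\{x\}}$, and by analyticity on the whole closed simplex.

Put $U=q_{21}^{-1}(f_2-f_1)$, a continuous function with the uniform distribution. Let $z\in B\cup\{x\}$, $z\ne1$, and take $\mu=t\delta_1+(1-t)\delta_z$. The cell $C_1(V(\mu))$ has mass $t$. It is contained in $\{U<t\}$ by the last display, and in $\{f_z-f_1<q_{z1}(t)\}$ by Lemma \ref{basic}(a). Both sets have mass $t$, so they agree up to a null set. As $t$ is arbitrary,
\begin{equation}\label{comon}
f_z-f_1=q_{z1}(U)
\end{equation}
almost surely, and then everywhere by continuity.

If $\N(x,B)$ contains $1$ or $2$, the symmetric argument gives $f_4-f_z=q_{4z}(U')$ for $z\ne4$, where $U'=q_{43}^{-1}(f_4-f_3)$. Both arguments also apply to $B$ alone. They give $q_{41}(U)=f_4-f_1=q_{41}(U')$, so $U'=U$.

\emph{Step 3: a total order.} Write $a\preceq b$ if $f_b-f_a$ is a nondecreasing function of $U$. For $a\ne b$ this means that $f_b-f_a=q_{ba}(U)$. It is a partial order on $\Z$. We have shown that $1\preceq4$, and that every $x$ satisfies $1\preceq x$ or $x\preceq4$.

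We claim that two points $x,x'$ with a common lower bound $a$ are comparable. We may assume that the three points are distinct. Then $f_x-f_{x'}=F(U)$ with $F=q_{xa}-q_{x'a}$. At $\mu=t\delta_a+(1-t)\delta_{x'}$, parts (a) and (c) of Lemma \ref{basic} give
\[
V_x-V_{x'}=\max_{0\le u\le1}\big(q_{xa}(u)-q_{x'a}(u\vee t)\big)=\max_{t\le u\le1}F(u).
\]
This function of $t$ is analytic and nonincreasing. If it is strictly decreasing, it equals $F(t)$. Otherwise it is constant, and $F\le F(1)$. Exchanging $x$ and $x'$, we see also that $F$ is increasing or $F\ge F(1)$. Since $F$ is not constant, it is monotone, which proves the claim. Replacing $U$ by $1-U$ gives the same for a common upper bound.

It remains to compare $x\succeq1$ with $x'\preceq4$. By the claim, $x$ is comparable with $4$. Either $x\succeq4\succeq x'$, or $4$ is a common upper bound of $x$ and $x'$. So the order is total.

The continuous function $\theta(x)=\int f_xU\,d\nu$ is strictly increasing for this order, and so embeds $\Z$ in $\R$. Put $\beta=-f_1$ and define $\tilde c$ by $\tilde c(\theta(x),U)=f_1-f_x$. Then \eqref{form} and the first two properties hold. Finally, $\tilde c(\theta(x),\cdot)$ equals $0$, $q_{1x}$ or $-q_{x1}$, and the remaining assertions follow from Lemma \ref{basic}(a). \epf

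The squared distance on the circle in \eqref{watson} does not satisfy (D), because its difference quotients fail to converge uniformly near the antipodal point.

\section{Examples and applications}\label{sec:appl}

\subsection{Uniformity on a cube}

The identity $J_{1,1}=0$ characterizes the uniform law on $[0,1]$ by the value of an estimable transport cost. In higher dimensions no choice of $\Y$, $\nu$ and $c$ does the same.

\begin{theorem}
Let $\lambda$ be the uniform law on $\X=[0,1]^d$, $d\ge2$. If $T$ is nearly estimable, then $T(\mu)=T(\lambda)$ for some $\mu\ne\lambda$.
\end{theorem}

\pf Suppose not. The laws other than $\lambda$ form a connected set, so $T-T(\lambda)$ has constant sign on it. Since $T$ is convex and $\lambda$ is a mixture of two other laws, $\lambda$ is the unique minimizer of $T$.

Lift the map $\theta$ of Theorem \ref{circle} to a continuous real function on the cube. Moving mass within the level sets of $\theta$ changes $T$ only through $E\alpha(X)$. Every level set is $\lambda$-null, since otherwise we could move its mass to one point of it where $\alpha$ is least. By measurable selection, $\lambda$-almost every point minimizes $\alpha$ on its level set. So such points are dense.

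Let $x,x'$ lie in a level set that contains no local extremum of $\theta$. Take minimizing points $x_k'\to x'$. By the intermediate value theorem there are $x_k\to x$ with $\theta(x_k)=\theta(x_k')$. Hence $\alpha(x')\le\alpha(x)$, and by symmetry $\alpha$ is constant on this level set.

A function on the cube has at most countably many local extreme values. So $\alpha$ is constant on the level set through $\lambda$-almost every point. A segment joining a minimum point and a maximum point of $\theta$ meets every level set. Moving each point to the first point of this segment on its level set gives a singular law with the same value of $T$, a contradiction. \epf

\subsection{Wasserstein distances}

\begin{theorem}\label{wass}
Let $p\ge1$, and let $\nu$ be a law on $\X$ that is not a point mass.
\begin{itemize}
\item[(i)] Let $(\X,\rho)$ be a compact geodesic space and let $\nu$ have full support. Then $W_p^p(\cdot,\nu)$ is estimable from $n$ observations in exactly two cases:
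\begin{itemize}
\item $\X$ is a segment, $p$ is an even integer, and the quantile function of $\nu$ is a polynomial of degree $r$ with $r(p-1)<n$;
\item $\X$ is a circle with the arc-length metric, $p=2$, $\nu$ is uniform and $n\ge2$.
\end{itemize}
\item[(ii)] Let $\X$ be a convex body in Euclidean $\R^d$, $d\ge2$, with no condition on the support of $\nu$. Then $W_p^p(\cdot,\nu)$ is estimable from $n$ observations if and only if $p=2$, $\nu$ is carried by a line, and its quantile function along the line is a polynomial of degree less than $n$.
\end{itemize}
\end{theorem}

\pf (i) In the first case let $q$ be the quantile function of $\nu$. Then $W_p^p=\int_0^1(Q_\mu-q)^pdu$, and $(s-q(u))^p-q(u)^p$ has degree less than $n$ in $u$. Expanding it in the $b_{j,n}$ gives an unbiased estimator. In the second case use \eqref{watson}.

Conversely, suppose that the cost is estimable. If $\rho(x,\cdot)^p-\rho(x',\cdot)^p$ is constant, evaluation at $x$ and $x'$ gives $x=x'$. So $\X$ is homeomorphic to $\Z$, which is an arc or a simple closed curve by Theorem \ref{circle}. Being geodesic, $\X$ is a segment or a circle, and we scale its length to $1$. By Lemma \ref{basic}(a), $\nu$ has no atoms. Its quantile function $q$ is therefore continuous and strictly increasing. On the circle we extend it by $q(u+1)=q(u)+1$.

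Put $\phi(z)=|z|^{p-1}\operatorname{sgn}z$, and let $a$ be any point other than an endpoint. For $\nu$-almost every $y$,
\[
\frac{\rho(a,y)^p-\rho(a+t,y)^p}{pt}\to\phi(y-a),\qquad t\downarrow0,
\]
where on the circle we take $|y-a|<1/2$. By Lemma \ref{basic}(a), the quantile function of the left side is a polynomial of degree less than $n$. Hence so is that of the limit. This excludes $p=1$, for which the limit takes exactly two values. For $p>1$ it says that $\phi(q(u)-a)$ is a polynomial in $u$ of degree less than $n$, on $[0,1]$ for the segment and on $\{u:|q(u)-a|<1/2\}$ for the circle.

Taking $a$ close to but different from $q(u_0)$ shows that $q$ is analytic near every interior point $u_0$. Now choose $u_0$ with $q'(u_0)>0$ and take $a=q(u_0)$. The polynomial is then asymptotic to a positive multiple of $\phi(u-u_0)$, so $p-1$ is an odd integer. Comparing the coefficients of the powers of $a$ in $(q(u)-a)^{p-1}$, we find that $q$ and $q^{p-1}$ are polynomials of degree less than $n$, locally and hence globally. This settles the segment. On the circle, $q(u+1)=q(u)+1$ forces $q$ to be linear, so $\nu$ is uniform.

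It remains to exclude even $p\ge4$ on the circle. Let $0<s<1/4$ and $s'=1/2-s$. The odd polynomial $\varphi_s(y)=(y+s)^p-(y-s)^p$ has degree $p-1$ and a positive derivative. The function $\rho(-s,y)^p-\rho(s,y)^p$ equals $\varphi_s(y)$ for $|y|\le s'$, and equals $\varphi_{s'}(z)$ at $y=1/2-z$ for $|z|\le s$. Its quantile $R_s(t)$ at level $1/2+t$ therefore satisfies
\[
\varphi_s^{-1}(R_s(t))+\varphi_{s'}^{-1}(R_s(t))=t,\qquad|t|\le1/2.
\]
By Lemma \ref{basic}(a), $R_s$ is a polynomial. The equation extends analytically to all real $t$, and letting $t\to\infty$ shows that $\deg R_s=p-1$.

Fix $t\in(0,1/2)$, let $s\to0$, and call the two summands $y$ and $z$. Since $0<z\le s$,
\[
R_s(t)=2ps\,y^{p-1}+O(s^3),\qquad R_s(t)=2^{2-p}pz+O(s^2).
\]
Thus $z=s(2t)^{p-1}+O(s^2)$. Substituting $y=t-z$ gives
\[
s^{-2}\big(R_s(t)-2ps\,t^{p-1}\big)\to-2^pp(p-1)t^{2p-3}.
\]
The left side is a polynomial of degree at most $p-1$. Hence $2p-3\le p-1$, that is, $p=2$.

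(ii) If $p=2$ and $\nu$ is carried by a line, then $W_2^2$ is the mean squared distance to the line plus the one-dimensional cost of the projected law. So the conditions are sufficient.

Conversely, suppose that the cost is estimable. Lemma \ref{basic}(a), applied to two points of the support, shows that the support is infinite. Take three distinct points $y_0,y_1,y_2$ in it. The map
\[
x\mapsto\big(|x-y_1|^p-|x-y_0|^p,\ |x-y_2|^p-|x-y_0|^p\big)
\]
factors through the map $\theta$ of Theorem \ref{circle}. If it had rank two at an interior point of $\X$, then $\theta$ would embed a two-dimensional disc in a circle. So, by analyticity, its rank is at most one on all of $\R^d\setminus\{y_0,y_1,y_2\}$. This means that the three points $|x-y_i|^{p-2}(x-y_i)$ are always collinear. If the $y_i$ formed a triangle, its circumcentre would violate this. Hence $\nu$ is carried by a line.

Now take $x$ at distance $h>0$ from this line, with projection $y_0$. The vectors $x-y_i$ are pairwise linearly independent, so the line through our three points misses the origin. Some linear functional equals $1$ on it, and therefore $|x-y_i|^{2-p}$ is an affine function of $y_i$. But for $p\ne2$ and large $h$, the function $s\mapsto(h^2+s^2)^{1-p/2}$ is strictly convex or strictly concave on any given bounded interval. So $p=2$. Finally, for distinct $a,b$ in the support, $f_a-f_b$ is a nonconstant affine function on the line, and Lemma \ref{basic}(a) gives the condition on the quantile function. \epf

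\subsection{A cost based on a product moment}

In view of Theorems \ref{smooth} and \ref{wass}, one might expect every estimable transport cost on an interval to be of the form \eqref{identity}, or quadratic like \eqref{watson}. This is false.

\begin{theorem}\label{exotic}
For every sufficiently small $\varepsilon>0$ there are a compact metric space $\Y$, a law $\nu$ on it, and a continuous cost function on $[0,1]\times\Y$ for which
\[
T(\mu)=EX^2-EX_{(2),2}+\frac13-\varepsilon\,E\big(X_{(2),4}X_{(3),4}\big).
\]
This cost is estimable from four observations and not from three. It is not of the form \eqref{identity} for any $n$ and any continuous $\theta$.
\end{theorem}

The reference law will be that of a random convex function. For $\psi\in\R^N$ put
\[
G_N(\psi)=\max\Big\{\frac1N\sum_{j=1}^N\Big(m_j\psi_j-\frac1{m_j}\Big):\ m_j>0,\ \frac1N\sum_{j=1}^Nm_j=1\Big\},
\]
and let $\operatorname{osc}\psi=\max_j\psi_j-\min_j\psi_j$. The function $G_N$ is convex, nondecreasing, and commutes with adding a constant. The last step of the next proof is the argument of the Williams--Daly--Zachary theorem \cite{mcfadden}. The essential point is that $\delta$ does not depend on $N$.

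\begin{lemma}\label{noise}
For every sufficiently small $\delta>0$ and every $N\ge2$ there is a bounded random vector $\zeta\in\R^N$ such that
\[
E\max_j(\psi_j+\zeta_j)-E\max_j\zeta_j=G_N(\psi)+1\quad\text{whenever }\operatorname{osc}\psi\le\delta.
\]
\end{lemma}

\pf \emph{Step 1.} We show that, for small $\delta$ and any $k\ge1$ distinct indices,
\begin{equation}\label{signs}
(-1)^{k-1}\partial_{j_1}\cdots\partial_{j_k}G_N(\psi)\ge0\quad\text{if }\operatorname{osc}\psi\le2\delta.
\end{equation}
We may take the indices to be $1,\dots,k$ and assume that $\|\psi\|_\infty\le\delta$. Put $m_j=(\lambda-\psi_j)^{-1/2}$, where $\lambda=\lambda(\psi,M)$ solves $N^{-1}\sum m_j=M$. For $M=1$ this is the maximizer, and $\partial_jG_N=m_j/N>0$.

Let $a_j=m_j^3/(2N)$. Differentiating the constraint gives $\partial_M\lambda=-1/\sum a_i$ and $\partial_j\lambda=-a_j\partial_M\lambda$. Hence $\partial_2(m_1/N)=a_1a_2\partial_M\lambda$. If $F$ depends on $\psi_j$ and $M$ only through $\lambda$, then
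\[
\partial_j(F\partial_M\lambda)=\partial_M(F\partial_j\lambda)=-\partial_M(Fa_j\partial_M\lambda).
\]
By induction, as in Lagrange's inversion formula, for $k\ge2$
\begin{equation}\label{lagrange}
(-1)^{k-1}\partial_1\cdots\partial_kG_N=\partial_M^{k-2}\Big(\frac{a_1\cdots a_k}{\sum_ia_i}\Big)\Big|_{M=1}.
\end{equation}

With $\lambda=\tau^{-2}$ we have $m_j=\tau(1-\tau^2\psi_j)^{-1/2}=\tau+O(\delta)$ for complex $|\tau|\le3$, with an absolute constant. By Rouch\'e's theorem, $\tau$ and all $m_j$ are analytic functions of $M$ on $|M|<2$, each equal to $M+O(\delta)$. Put $M=1+z$. Then \eqref{lagrange} is a positive multiple of the coefficient of $z^{k-2}$ in
\[
(1+z)^{3k-3}e^{kR(z)},
\]
where $R$ is analytic on $|z|\le3/4$, real on the real axis, and bounded by an absolute constant times $\delta$.

Suppose that this coefficient were nonpositive along a sequence of pairs $(k,R)$ with $R\to0$ uniformly. For fixed $k$ it tends to $\binom{3k-3}{k-2}>0$, so we may assume that $k\to\infty$. The function
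\[
\Theta(z)=(3-3/k)\log(1+z)-(1-2/k)\log z+R(z)
\]
has a real critical point $r\to1/2$, since its limit has a nondegenerate one at $1/2$. The coefficient equals $(2\pi)^{-1}\int_{-\pi}^{\pi}\exp(k\Theta(re^{it}))dt$. The function $\Theta(re^{it})-\Theta(r)$ vanishes with its first derivative at $t=0$, and it converges in $C^3[-\pi,\pi]$ to
\[
3\log\frac{2+e^{it}}3-it=-\frac{t^2}3+O(t^3).
\]
The real part of this limit is negative for $t\ne0$. So eventually the real part of $\Theta(re^{it})-\Theta(r)$ is at most $-\eta t^2$, for a fixed $\eta>0$. By dominated convergence,
\[
\sqrt k\,e^{-k\Theta(r)}\int_{-\pi}^{\pi}e^{k\Theta(re^{it})}dt\to\int_{-\infty}^{\infty}e^{-t^2/3}dt>0.
\]
This contradiction proves \eqref{signs}.

\emph{Step 2.} For $w\in\R^N$ put $w^*_j=w_j\vee(\max_iw_i-\delta)$ and $G^*(w)=G_N(w^*)$. The function $G^*$ is convex, commutes with adding a constant, and equals $G_N$ when $\operatorname{osc}w\le\delta$. We claim that for every nonempty set $I$ of indices and all $h_i\ge0$,
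\begin{equation}\label{diff}
\sum_{S\subset I}(-1)^{|S|}G^*\Big(w+\sum_{i\in S}h_ie_i\Big)\le0.
\end{equation}
Such differences are additive under subdivision, so we may assume that $h_i\le\delta$. All the starred arguments then lie in the box $[w^*,w^*+\delta]$, on which \eqref{signs} holds. Integrating in each coordinate from the upper corner gives, on this box,
\[
G_N(\psi)=G_N(w^*+\delta)-\omega\{z:z\ge\psi\}.
\]
Here $\omega$ is a nonnegative measure, whose densities on the faces through that corner are the left sides of \eqref{signs}. Since $(w\vee w')^*=w^*\vee w'^*$, the sum in \eqref{diff} equals
\[
-\int\mathbf 1\{z\ge w^*\}\prod_{i\in I}\Big(1-\mathbf 1\{z\ge(w+h_ie_i)^*\}\Big)\omega(dz)\le0.
\]

\emph{Step 3.} Let $F(t_2,\dots,t_N)$ be the right derivative of $G^*$ in $w_1$ at $(0,-t_2,\dots,-t_N)$. By \eqref{diff}, its mixed differences in distinct coordinates are all nonnegative. It is right-continuous along the diagonal direction by convexity, and hence right-continuous. It equals $0$ if some $t_j<-\delta$, and $1$ if all $t_j\ge\delta$. So $F$ is the distribution function of a bounded vector $(\zeta_2,\dots,\zeta_N)$. Put $\zeta_1=0$.

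Both $G^*(w)$ and $E\max_j(w_j+\zeta_j)$ have the right derivative $F(w_1-w_2,\dots,w_1-w_N)$ in $w_1$. For large $w_1$, each equals $w_1$ plus a constant independent of $w$. So they differ by a constant, which is found from $G^*(0)=-1$. \epf

\noindent\textbf{Proof of Theorem \ref{exotic}.} Let $\delta=24\varepsilon<1$ be as in Lemma \ref{noise}. Consider the random functions
\[
y_N(x)=\frac1\delta\Big(\max_j\big(\delta xj/N+\zeta_j\big)-\max_j\zeta_j\Big),\qquad x\in[0,1].
\]
They lie in the compact set of convex $1$-Lipschitz functions vanishing at $0$. Let $\nu$ be a subsequential weak limit of their laws, let $\Y$ be its support, and put $c(x,y)=x^2+\frac13-2y(x)$. Then $T(\mu)=EX^2+\frac13-2H_0(\mu)$, where $H_0(\mu)$ is the maximum of $E\,Y(X)$ over couplings.

For a finite set $A\subset[0,1]$ and $w\in\R^A$, the function $\psi(t)=\delta\max_{x\in A}(xt+w_x)$ has oscillation at most $\delta$ on $[0,1]$. Apply Lemma \ref{noise} to the vector $(\psi(j/N))_j$ and let $N\to\infty$. The multiplier $\lambda$ stays in $[1+\min\psi,1+\max\psi]$, so the Riemann sums converge, and
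\[
\delta\int\max_{x\in A}\big(y(x)+w_x\big)\nu(dy)=1+\sup_m\int_0^1\Big(m\psi-\frac1m\Big)dt.
\]
The supremum is over positive continuous probability densities on $[0,1]$. If $Q_m$ is the quantile function of $m$, then $\int m\psi=\delta\max_{\mu\in\Delta_A}(\int Q_\mu Q_m+\int w\,d\mu)$. So the last display reads
\[
\max_{\mu\in\Delta_A}\Big(\delta H_0(\mu)+\delta\int w\,d\mu\Big)=\sup_{\mu\in\Delta_A}\Big(H_1(\mu)+\delta\int w\,d\mu\Big),
\]
where
\[
H_1(\mu)=1+\sup_m\Big(\delta\int_0^1Q_\mu Q_m\,du-\int_0^1\frac{dt}{m(t)}\Big).
\]
The first integral is the maximum of $E(XX')$ over couplings of $\mu$ and $m$. Hence the bracket is jointly concave in $(\mu,m)$, and $H_1$ is concave.

To compute $H_1$, write $Q_m(u)=u+\sigma(u)$ with $\sigma(0)=\sigma(1)=0$. Then $\int1/m=\int(Q_m')^2=1+\int(\sigma')^2$. Let $\kappa(u,u')=\min(u,u')-uu'$. The maximizer of $\delta\int Q_\mu\sigma-\int(\sigma')^2$ is $\sigma(u)=\frac\delta2\int\kappa(u,u')Q_\mu(u')du'$. It comes from a density $m$, because $\sigma'$ is continuous and $|\sigma'|\le\delta/2$. Therefore
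\begin{align*}
H_1(\mu)&=\delta\int_0^1uQ_\mu(u)du+\frac{\delta^2}4\int_0^1\!\!\int_0^1\kappa(u,u')Q_\mu(u)Q_\mu(u')du\,du'\\
&=\frac\delta2EX_{(2),2}+\frac{\delta^2}{48}E\big(X_{(2),4}X_{(3),4}\big),
\end{align*}
since the two middle order statistics of four uniform variables have the density $24u(1-u')$ on $u<u'$.

The continuous concave functions $\delta H_0$ and $H_1$ on $\Delta_A$ have the same conjugate, so they coincide. This proves the formula for finitely supported $\mu$, and by continuity for all $\mu$.

The formula gives an unbiased estimator from four observations. Since
\[
\int_t^1\!\!\int_t^1\kappa=\frac{(1-t)^3}3-\frac{(1-t)^4}4,
\]
the polynomial $T(t\delta_a+(1-t)\delta_b)$ has degree exactly four for all $a<b$. So three observations do not suffice. It also follows that in a representation \eqref{identity} the function $\theta$ would be injective, hence monotone. On the laws carried by $\{0,\frac12,1\}$, the cost would then be a function of $\mu\{0\}$ plus a function of $\mu\{1\}$. But its mixed derivative in these two variables is $\frac\delta4\mu\{0\}\mu\{1\}$, which is not identically zero. \epf

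\end{document}
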